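# Matroid Intersection with Independence Queries: Bounds in the Rank and the Corank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many independence queries are needed to find a largest common independent set of two matroids on $n$ elements. Let $r$ be the size of such a set, and call $\bar r=n-r$ the *corank*. Blikstad, van den Brand, Mukhopadhyay and Nanongkai [STOC 2021] gave the first subquadratic bound, $\tilde O(n^{9/5})$, and Blikstad [ICALP 2021] improved it to $\tilde O(nr^{3/4})$.

We give a Las Vegas algorithm that makes $\tilde O(n\sqrt{\min\{r,\bar r\}})$ queries. This is always $\tilde O(n^{3/2})$, and it is polynomially smaller when either the rank or the corank is polynomially smaller than $n$. For small corank we go below the square root: a second algorithm makes $\tilde O(n\bar r^{2/5}+n^{4/5}\bar r)$ queries.

## 1 Introduction

**Matroid intersection.** The input consists of two matroids $\mathcal M_1,\mathcal M_2$ on a ground set $V$ of size $n$. An *independence query* asks whether a set is independent in one of them. The task is to find a largest set that is independent in both, using few queries. We write $r$ for its size. The corank $\bar r=n-r$ is the least number of elements whose deletion destroys all circuits of both matroids. The notation $\tilde O$ hides powers of $\log n$.

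**Previous work.** Cunningham [Cun86] used $O(nr^{3/2})$ queries. Cutting planes give $\tilde O(n^2)$ [LSW15], and binary search in the exchange graph gives $\tilde O(nr)$ [Ngu19, CLS+19]. Blikstad, van den Brand, Mukhopadhyay and Nanongkai [BvdBMN21] obtained $\tilde O(n^{9/5})$ with randomization and $\tilde O(n^{11/6})$ without. They asked whether $\tilde O(n\sqrt r)$, known for the stronger rank oracle [CLS+19], is attainable. Blikstad [Bli21] improved their bounds to $\tilde O(nr^{3/4})$ and $\tilde O(nr^{5/6})$. These remain the best published bounds (see [EN26]).

Later work gave near-linear approximation schemes [Qua24, BT25, HK26], but these did not improve the exact bounds. We know of no earlier upper bound stated in terms of the corank. Deterministic algorithms need $n$ queries already for matroids of rank $n-1$ [Har10].

**Our results.** The cases $r=0$ and $r=n$ take $O(n)$ queries, so assume $0<r<n$.

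**Theorem 1.1** (Details in Section 4). *Matroid intersection can be solved by Las Vegas algorithms that, with high probability, make*

- **(a)** $\tilde O\big(n\sqrt{\min\{r,\bar r\}}\big)$ *independence queries, and*
- **(b)** $\tilde O\big(n\bar r^{2/5}+n^{4/5}\bar r\big)$ *independence queries.*

Part (b) improves on (a) for $\bar r<n^{2/5}$, and equals $\tilde O(n\bar r^{2/5})$ for $\bar r\le n^{1/3}$. For example, at $\bar r=n^{1/3}$ it gives $\tilde O(n^{17/15})$, while $n\sqrt r$ is about $n^{3/2}$. We count only queries, and we do not improve the deterministic bound.

**Technical overview.** As in [BvdBMN21], we first compute an approximate solution and then augment it one element at a time. Each augmentation costs $\tilde O(n)$ queries (Theorem 3.1). The two parts of Theorem 1.1 use different approximation algorithms.

**Theorem 1.2** (Details in Section 4). *A common independent set of expected size $r-O(\Delta)$ can be found with an expected number of queries that is*

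- **(a)** $\tilde O(n+n\min\{r,\bar r\}/\Delta)$, *for any $\Delta\ge1$, or*
- **(b)** $\tilde O\big(n(\bar r/\Delta)^{2/3}+\bar r(\bar r/\Delta)^4\big)$, *for any $1\le\Delta\le\bar r$.*

### 1.1 Proof idea for Theorem 1.2(a): moving prices and rounding

Every element has a price that rises or falls at unit speed. At each step $\mathcal M_1$ selects its most expensive basis and $\mathcal M_2$ its cheapest. An element selected by only one of them occasionally reverses direction. This is a variant of lifted Markov chains [DHN00] and the Zig-Zag process [BFR19]. Our reversal probabilities depend on the element's accumulated imbalance, which forces the two sequences of bases to have almost the same average.

Reversals are rare, and the elements that may reverse can be predicted. We simulate the process cheaply using the sampling argument of Karger, Klein and Tarjan [KKT95] and Eppstein's offline contraction and deletion technique [Epp94].

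The result is a fractional solution, for which no efficient rounding was known [BT25]. We halve the number of bases repeatedly, as in flow rounding [Coh95], merging bases by exchanges as in swap rounding [CVZ10]. The main step extracts, from a set of exchanges that improves the solution, a subset with about half the size and half the gain. Applied recursively, it lets us search for each augmenting path in a very small set.

### 1.2 Proof idea for Theorem 1.2(b): predicting covers

When the corank is small, we pass to the dual matroids and sparsify by Clarkson's reweighting method [Cla95], which Quanrud [Qua24] applied to matroid intersection. Each of its $T\approx\bar r/\Delta$ rounds must find the elements outside two flats, which ordinarily takes $n$ queries.

Instead, we guess which flat contains each element and pay only for wrong guesses. The flats come from minimum-norm points of nested polytopes, so they change slowly. An average element is then guessed wrongly only about $T^{2/3}$ times.

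### 1.3 Organization

Section 2 collects preliminaries, and Section 3 gives the augmentation algorithm. Section 4 proves the main theorems from three lemmas. These are proved in Sections 5, 6 and 7.

## 2 Preliminaries

**Matroids.** We use standard terminology [Sch03]. The dual of $\mathcal M$ is $\mathcal M^*$.

**Fact 2.1** ([Sch03, Chapter 39]). *Let $B,B'$ be bases of a matroid.*

1. *There is a bijection $\pi:B\setminus B'\to B'\setminus B$ such that every $B-x+\pi(x)$ is a basis.*
2. *Let $x_1,\dots,x_m\in B$ and $y_1,\dots,y_m\notin B$ be distinct. Suppose $B-x_i+y_j$ is a basis for $i=j$ and is not a basis for $i<j$. Then making all $m$ exchanges gives a basis.*

**Greedy bases.** The *greedy basis* for an ordering consists of the elements not spanned by their predecessors. Moving one element in the ordering changes it by at most one exchange. Its complement is the greedy basis of the dual for the reversed ordering.

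Given a basis $B$ and an ordered set $U$, a *greedy call on $U$* extends $B\setminus U$ greedily by elements of $U$. It costs $|U|$ queries. The same cost applies in minors, duals and direct sums.

**Exchange graph.** For a common independent set $S$, the graph $G(S)$ has *left* vertices $S\cup\{s,t\}$ and *right* vertices $V\setminus S$. For $u\in S$ and $v\notin S$, it has the edge $(s,v)$ if $S+v$ is independent in $\mathcal M_1$, and $(u,v)$ if $S-u+v$ is. The edges $(v,t)$ and $(v,u)$ are defined likewise from $\mathcal M_2$. The set $S$ is maximum exactly when there is no $(s,t)$-path. Any such path yields a larger common independent set after $\tilde O(n)$ further queries [BvdBMN21, Section 3.1].

**Claim 2.2** (Binary search [Ngu19, CLS+19]). *Let $I$ be independent, $v\notin I$, and let $X\subseteq I$ be ordered. With $O(\log n)$ queries we can find the first $x\in X$ such that $I-x+v$ is independent, or learn that none exists.*

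**Duality.** The next two claims give access to the dual matroids.

**Claim 2.3.** *Suppose $\mathcal M^*$ has rank at most $d$, where $d\ge1$. Using queries to $\mathcal M$, we can*

1. *compute any greedy basis of $\mathcal M$ or $\mathcal M^*$ with $O(d\log n)$ queries;*
2. *given $X,P\subseteq V$, list the $m$ elements of $P\setminus\operatorname{span}_{\mathcal M^*}(X)$ with $O((d+m)\log n)$ queries.*

*Proof.* The greedy algorithm for $\mathcal M$ rejects at most $d$ elements, and binary search finds the next rejected one. This proves 1.

An element is outside $\operatorname{span}_{\mathcal M^*}(X)$ exactly when it lies in a circuit of $\mathcal M$ avoiding $X$. The union of these circuits equals the union of the at most $d$ fundamental circuits with respect to a basis of $V\setminus X$. Search each of them for unlisted elements of $P$ by Claim 2.2. ∎

**Claim 2.4.** *A common independent set within $k$ of optimal for $(\mathcal M_1,\mathcal M_2)$ can be converted into one within $k$ of optimal for $(\mathcal M_1^*,\mathcal M_2^*)$, and conversely, with $O(n)$ queries.*

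*Proof.* Extend the set to bases $B_1,B_2$ and return $V\setminus(B_1\cup B_2)$. The difference $|B_1\cap B_2|-|V\setminus(B_1\cup B_2)|$ is the same for all pairs of bases. ∎

## 3 Algorithm for augmentation

**Theorem 3.1.** *A Las Vegas algorithm with $\tilde O(n)$ expected queries finds an $(s,t)$-path in $G(S)$ or determines that there is none.*

The algorithm adapts directed low-diameter decomposition. Light vertices are used as in [BNW22]. The random order and random radius come from [CKR04]; see [LMR25] for their use in digraphs.

### 3.1 Layouts and balls

We record every edge we find. A *layout* is an ordered partition of the left vertices into *cells*, such that vertices in one cell reach each other by recorded edges. A right vertex is *forward* if none of its out-neighbors lies in an earlier cell than one of its in-neighbors.

We maintain a layout and a set $A$ of forward vertices. The other right vertices are *loose*. Initially all cells are singletons and $A=\emptyset$.

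An *instance* $(P,Q)$ is the subgraph induced by a sequence $P$ of cells and a set $Q$ of right vertices, with each cell treated as one vertex. The length of a path is its number of loose vertices. For $X\subseteq P$, let $B_j^+(X)$ be the set of cells within distance $j$ from $X$. Define $B_j^-(X)$ in the reversed graph.

**Lemma 3.2.** *If $A\cap Q$ is forward in $(P,Q)$, then $B_j^\pm(X)$ can be computed, with witnessing paths, using $O((j+1)(|P|+|Q|)\log n)$ queries.*

*Proof.* Attach each $v\in A\cap Q$ to the first cell containing an out-neighbor of $v$. Visit the cells in order and make two passes over the vertices attached to each. Whenever a vertex has a reached in-neighbor, list its unreached out-neighbors and mark them reached.

Since these vertices are forward, the first pass settles whether the current cell is reached. The second pass therefore handles every attached vertex correctly. This computes $B_0^+$. To increase the radius by one, add the out-neighbors of all loose vertices that have an in-neighbor in the current ball, and sweep again. In-balls are symmetric. ∎

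### 3.2 Description of a phase

A phase runs the following procedure on the whole graph, with $h=C\log^2n$ for a large constant $C$.

**Algorithm 1: Order$(P,Q)$.** Let $m=|P|$. If $m=1$, return $P$.

1. Compute $B_h^\pm(y)$ for $O(\log n)$ random cells $y$. With high probability this estimates every $|B_h^\pm(x)|$ within $0.05m$. Call $x$ *out-light* if the estimate of $|B^+_h(x)|$ is at most $0.85m$. Define *in-light* likewise.
2. If some cell $p$ is neither, merge $K=B_h^+(p)\cap B_h^-(p)$ into one cell. Reorder the cells as $P\setminus B_h^+(p)$, then $K$, then $B_h^+(p)\setminus K$, keeping the order within each part. Recurse on this instance.
3. Otherwise, by symmetry, assume that at least $m/2$ cells are out-light.
   - Order them randomly and choose $j\in\{0,\dots,h-1\}$ uniformly.
   - By binary search, find the shortest prefix whose ball $X=B_j^+(\text{prefix})$ has at least $0.05m$ cells.
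   - *Discard* the right vertices with an in-neighbor in $X$ and an out-neighbor in $P\setminus X$.
   - Assign each remaining right vertex to $X$ if it has an in-neighbor there, and to $P\setminus X$ otherwise.
   - Recurse on both instances, and place the result for $X$ last.

At the end of the phase, every right vertex that was not discarded joins $A$.

**Correctness.** Merged cells reach each other through $p$. For a vertex of $A$, an in-neighbor in an out-ball forces all its out-neighbors into that ball, and symmetrically for in-balls. So Step 2 keeps $A$ forward, and Step 3 discards no vertex of $A$.

In Step 3, a vertex assigned to $X$ has all its out-neighbors in $X$. A vertex assigned to $P\setminus X$ has all its in-neighbors there. By induction, every undiscarded vertex is forward in the new layout. Once no loose vertex remains, $B_0^+(s)$ decides reachability and provides a path.

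**Cost analysis.** Suppose the estimates are accurate. In Step 2 we have $|K|\ge0.6m$, which leaves at most $0.4m+1\le0.9m$ cells. In Step 3 we have $0.05m\le|X|\le0.95m$. If a recursive call ever has more than $0.95m$ cells, we abandon the phase and keep the old layout. The depth is thus $O(\log n)$. Instances of equal depth are disjoint, so a phase costs $\tilde O(n)$ queries.

**Number of phases.** Fix a loose vertex $v$ in Step 3. Let $\delta(x)$ be the distance from $x$ to the set of in-neighbors of $v$. If $v$ is discarded, the minimum of $\delta$ over the chosen prefix is exactly $j$. A random order has $O(\log n)$ distinct prefix minima in expectation, so this has probability $O(\log n/h)$.

Summing over depths, $v$ is discarded with probability at most $1/4$. Allowing for abandoned phases, the expected number of loose vertices at least halves in each phase. There are therefore $O(\log n)$ phases in expectation, which proves Theorem 3.1. ∎

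## 4 Algorithm for fast matroid intersection

The *variation* of a sequence of sets is $\sum_t|X^t\triangle X^{t+1}|$. In the next two lemmas both matroids have rank $\rho$, and we are given numbers with $\min\{\rho,n-\rho\}\le d\le n$ and $1\le\Delta\le d$. Sequences of bases $B_i^1,\dots,B_i^N$ of $\mathcal M_i$, for $i=1,2$, are *balanced* if
$$\Big\|\sum_t(\mathbf 1_{B_1^t}-\mathbf 1_{B_2^t})\Big\|_1\le N\Delta .$$

**Lemma 4.1** (Fractional solution). *A randomized algorithm outputs two sequences of $N$ bases, where $N=\operatorname{poly}(n)$ is a power of two. Its expected number of queries and the expected variation of its output are $\tilde O(nd/\Delta)$. If a common basis exists, the output is balanced with probability at least $1-2^{-n}$.*

**Lemma 4.2** (Rounding). *Given balanced sequences of such a length and of total variation $\Gamma$, a deterministic algorithm finds a common independent set of size at least $\rho-3\Delta$ with $\tilde O(\Gamma+nd/\Delta)$ queries.*

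For the third lemma the ranks are arbitrary. Let $\nu(U)$ be the largest size of a subset of $U$ independent in both $\mathcal M_1^*$ and $\mathcal M_2^*$.

**Lemma 4.3** (Sparsification). *Let $\bar r\le d\le n$ with $d$ an integer, let $1\le\Delta\le d$, and put $L=d/\Delta$. With $\tilde O(nL^{2/3}+dL^4)$ expected queries we can find a set $U$ of expected size $\tilde O(dL^2)$ such that $\nu(U)\ge\nu(V)-\Delta$ with high probability.*

*Proof of Theorem 1.2.* Intersect a basis of $\mathcal M_1$ with a basis of $\mathcal M_2$, and extend the result to a maximal common independent set $S_0$. This takes $O(n)$ queries, and
$$|S_0|\ge r/2,\qquad \bar r\le n-|S_0|\le2\bar r .$$

For (a), put $d=\min\{2|S_0|,\,n-|S_0|\}$. If $\Delta>d$, return $S_0$. Otherwise binary search over the integers $\rho$ from $|S_0|$ to the minimum of $2|S_0|$ and the two ranks. For each tested value, truncate both matroids to rank $\rho$, run Lemma 4.1, and accept if the output is balanced.

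Except with probability $O(2^{-n}\log n)$, every tested $\rho\le r$ is accepted. The search then ends with an accepted $\rho\ge r$, and we apply Lemma 4.2. If no value is accepted, return $S_0$.

For (b), apply Lemma 4.3 with $d=n-|S_0|$. The restriction $\mathcal M_i^*|U$ is the dual of the contraction $\mathcal M_i/(V\setminus U)$. We can query this contraction after fixing a basis of $V\setminus U$. The pair of contractions has corank at most $2d$, so part (a) solves it within expected error $O(\Delta)$ using $\tilde O(|U|L)$ queries. Apply Claim 2.4 on $U$ and then on $V$. ∎

*Proof of Theorem 1.1.* Run Theorem 1.2, then apply Theorem 3.1 until the solution is maximum. The answer is always correct, and the augmentations cost $\tilde O(n\Delta)$ expected queries. The set $S_0$ gives the constant-factor estimates of $r$ and $\bar r$ needed to choose $\Delta$.

For (a), take $\Delta=\Theta(\sqrt{\min\{r,\bar r\}})$. For (b), take $\Delta=\Theta(\bar r/L)$ with $L=\min\{\bar r^{3/5},n^{1/5}\}$. The expected cost is then
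$$\tilde O\big(nL^{2/3}+\bar rL^4+n\bar r/L\big)=\tilde O\big(n\bar r^{2/5}+n^{4/5}\bar r\big).$$
Restarting whenever the cost exceeds twice its expected bound gives the high-probability statement. ∎

## 5 Algorithm for the fractional solution

This section proves Lemma 4.1. Set
$$\gamma=\frac{\Delta}{20d},\qquad \beta=\tfrac12\ln(1+\gamma)\ge\frac\gamma3,\qquad \kappa(y)=\frac{e^{-2\beta}\cosh^2(\beta y)}{\cosh^2(\beta y+\beta)} .$$
Then $1-2\gamma\le e^{-4\beta}\le\kappa(y)\le1$. Let $N$ be the least power of two above $Cn\log n/(\gamma\Delta)$, for a large constant $C$.

**Algorithm 2.** Start with prices $w=0$, imbalances $u=0$ and directions $\sigma=\mathbf 1$. For $t=1,\dots,N$:

1. Set $w\leftarrow w+\sigma$. Sort $V$ by decreasing price, breaking ties by a fixed order.
2. Let $B_1^t$ be the greedy basis of $\mathcal M_1$ for this order, and $B_2^t$ that of $\mathcal M_2$ for its reverse. Put $g=\mathbf 1_{B_1^t}-\mathbf 1_{B_2^t}$.
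3. Independently for each $e$ with $\sigma_e=g_e$, negate $\sigma_e$ with probability $1-\kappa(g_eu_e)$.
4. Set $u\leftarrow u+g$.

The vector $g$ has at most $2d$ nonzero entries. An element is *rising* if $\sigma_e=1$ and *falling* otherwise.

### 5.1 Balance and variation

Let $f(w)=\max_{B_1}w(B_1)-\min_{B_2}w(B_2)$, where $B_i$ ranges over the bases of $\mathcal M_i$. Define
$$\psi(y,s)=\frac{e^{-s\beta y}}{\cosh^2(\beta y)},\qquad \Psi(w,u,\sigma)=e^{-\beta f(w)}\prod_e\psi(u_e,\sigma_e).$$

**Lemma 5.1.** *After $t$ steps, each state has probability at most $(1+\gamma^2)^{2dt}\,\Psi(w,u,\sigma)$.*

*Proof.* Consider one element with $u_e=y$ and $g_e=a$. Let $P_{a,y}(s,s')$ be the probability that Step 3 takes its direction from $s$ to $s'$. We claim that
$$\sum_{s=\pm1}e^{\beta as}\,\psi(y,s)\,P_{a,y}(s,s')\le(1+\gamma^2)^{|a|}\,\psi(y+a,s').\tag{1}$$
This is trivial for $a=0$. By symmetry it remains to treat $a=1$. Put $x=\beta y$.

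For $s'=1$, the left side equals $\psi(y+1,1)$ by the choice of $\kappa$. Summed over $s'$, the left side is $2\cosh(x-\beta)/\cosh^2x$, while $\sum_{s'}\psi(y+1,s')=2/\cosh(x+\beta)$. So for $s'=-1$ the left side exceeds $\psi(y+1,-1)$ by
$$\frac{2\sinh^2\beta}{\cosh^2x\,\cosh(x+\beta)} .$$
Dividing this by $\psi(y+1,-1)$ gives
$$\frac{2\sinh^2\beta\;e^{-x-\beta}\cosh(x+\beta)}{\cosh^2x}\le 4\sinh^2\beta\,\frac{\cosh^2(x+\beta)}{\cosh^2x}\le4e^{2\beta}\sinh^2\beta=\gamma^2 ,$$
which proves (1).

Now induct on $t$. The initial state has $\Psi=1$. A state $(w',u',\sigma')$ determines the vector $g$ of the step that produced it. Its possible predecessors are therefore $(w'-\sigma,\,u'-g,\,\sigma)$ for $\sigma\in\{\pm1\}^V$. Moreover,
$$f(w'-\sigma)\ge\langle g,w'-\sigma\rangle=f(w')-\langle g,\sigma\rangle .$$
With this bound, the sum over predecessors factors over the elements. Apply (1) to each factor. ∎

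If a common basis exists, then $f\ge0$. Also $\psi(y,s)\le4e^{-\beta|y|}$, and at most $(2(2N+1)^2)^n$ states are reachable. Hence, after $N$ steps,
$$\Pr[\|u\|_1>N\Delta]\le\big(8(2N+1)^2\big)^n e^{2d\gamma^2N-\beta\Delta N}\le\big(8(2N+1)^2\big)^ne^{-\gamma\Delta N/5}\le2^{-n}.$$

In Step 1 a rising element can only enter $B_1$, and a falling element can only leave it. Each exchange therefore increases the number of rising elements in $B_1$ by one. A reversal decreases that number by at most one. The same argument applies to falling elements of $B_2$. The expected number of reversals is at most $4\gamma dN$, so the expected variation is $O(n+\gamma dN)=\tilde O(nd/\Delta)$.

### 5.2 Predicting the relevant elements

In advance, *mark* each pair of an element and a step independently with probability $2\gamma$. Implement Step 3 by allowing a reversal only at a mark, with probability $(1-\kappa)/(2\gamma)$.

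Divide the steps into *blocks* of length $b$, a power of two in $(1/(8\gamma),1/(4\gamma)]$. There are $\tilde O(n/\Delta)$ blocks. An element has at most $1/2$ marks per block in expectation.

Let $I$ be an interval of $|I|$ blocks, with first step $t_0$. List the elements that rise in step $t_0$, in the order of that step, and process the blocks of $I$ in turn:

- A listed element is *exposed* in a block if it is not spanned in $\mathcal M_1$ by the earlier listed elements that have no mark in the block.
- At the end of the block, delete the elements that are both exposed and marked.

Do the same for the falling elements, using $\mathcal M_2$ and the reverse order. Let $A(I)$ consist of $B_1^{t_0}\cup B_2^{t_0}$ and all elements ever exposed.

**Lemma 5.2.**

1. *$A(I)$ contains $B_1^t\cup B_2^t$ for every step $t$ of $I$.*
2. *$\mathbb E|A(I)|=O(\rho|I|)$. For a single block $I$, the expected number of marks in $I$ on elements of $A(I)$ is $O(\rho)$.*
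3. *If $I'\subseteq I$, then $A(I')\subseteq A(I)$.*

*Proof.* We treat rising elements; falling elements are symmetric.

(1) By induction, every element that survives a block keeps rising through it. This is clear for unmarked elements. An unexposed element is spanned by unmarked elements that stay ahead of it, so it is outside $B_1$ and cannot reverse. Thus a rising element outside $A(I)$ rises throughout $I$ and is never in $B_1$. It starts outside $B_2$ and cannot enter $B_2$ while rising.

(2) Reveal the marks of a block in list order. Whether an element is exposed is decided before its own marks are revealed, and it is then unmarked with probability at least $1/2$. The exposed unmarked elements are independent in $\mathcal M_1$. So at most $2\rho$ elements are exposed in expectation, each with at most $1/2$ marks in expectation. The bases at step $t_0$ do not depend on the marks in $I$.

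(3) At the start of $I'$, the list for $I$ is a sublist of the list for $I'$, by the proof of (1). An element unexposed in the sublist is unexposed in the larger list, so this inclusion persists. Hence an element outside $A(I)$ is never exposed for $I'$. By (1), it is also outside the initial bases of $I'$. ∎

**Lemma 5.3.** *With $\tilde O(nd/\Delta)$ expected queries in total, we can compute at the start of each block a set $A$ outside which both bases are constant and known throughout the block. The expected size of $A$, and its expected number of marks in the block, are $O(d)$.*

*Proof.* **Case $\rho\le d$.** For each dyadic interval $I$ of blocks, compute $A(I)$ when the process reaches $I$. Let $A'$ be the set of the parent interval, or $V$ at the root. By Lemma 5.2 we may ignore the elements outside $A'$, since removing never-exposed elements changes none of the relevant spans. In particular, the initial bases cost $2|A'|$ queries.

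Treat the listed elements in order. An element $e$ is first exposed in the first block $j$ for which the earlier elements surviving block $j$ do not span it. This condition is monotone in $j$. It takes one query to test, because the earlier elements that are exposed and unmarked in block $j$ form a known basis of those survivors. So binary search finds $j$. From block $j$ on, $e$ stays exposed until the first block in which it is marked.

The cost for $I$ is $O(|A'|\log n)$. By Lemma 5.2(2), the total is $\tilde O(n+dN/b)$.

**Case $n-\rho\le d$.** Algorithm 2 is the same process on the pair $(\mathcal M_2^*,\mathcal M_1^*)$, whose bases are $V\setminus B_2^t$ and $V\setminus B_1^t$. Use the sets $A(I)$ of this pair, for single blocks only.

To find the exposed elements, repeatedly compute the greedy basis of the list and delete its marked elements, until it has none. Every element seen is exposed. The last basis is the greedy basis of the unmarked elements, so every unseen element is unexposed.

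Each deleted element is replaced by at most one new element, which is marked with probability at most $1/2$. So there are $O(\log n)$ repetitions in expectation. By Claim 2.3, each repetition costs $O(d\log n)$ queries, as do the initial bases. ∎

### 5.3 Simulating a block

Fix $i\in\{1,2\}$. For each dyadic interval $J$ of steps in the block, we compute a set $U_J$ outside which $B_i^t$ is constant and known for $t\in J$. For the whole block, take the set $A$ of Lemma 5.3. For a single step, a greedy call on $U_J$ gives $B_i^t$.

Suppose the process reaches $J$, and let $U$ be the set of its parent interval. Let $Q$ consist of the elements of $U$ with a mark in $J$. The prices of $U\setminus Q$ are known throughout $J$. Let $X_t$ and $Y_t$ be the results of greedy calls on $U$ in the order used at step $t$, with $Q$ moved to the front and to the back respectively.

Outside $Q$ we have $X_t\subseteq B_i^t\subseteq Y_t$. Each element of $U\setminus Q$ keeps its direction, so its membership in $X_t$ and in $Y_t$ is monotone in $t$. Compute $X_t$ and $Y_t$ for the first and last steps of $J$. We may then take $U_J$ to be $Q$ together with the elements on which these four bases disagree.

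**Cost analysis.** Both $X_t$ and $Y_t$ are within $|Q|$ exchanges of $B_i^t$. So $|U_J|$ is at most a constant times $|Q|$, plus the variation inside $J$. Summing over the $O(\log n)$ levels, a block costs $O(\log n)$ times the sum of $|A|$, the number of marks on $A$, and the variation in the block. The expected total is $\tilde O(nd/\Delta)$. This proves Lemma 4.1. ∎

## 6 Algorithm for rounding

In Sections 6.1 and 6.2 we access a matroid only by greedy calls. Its ground set is partitioned into *classes* $c$ with integer *quotas* $q_c$. Put
$$\operatorname{ex}_c(X)=(|X\cap c|-q_c)^+,\qquad \operatorname{ex}(X)=\sum_c\operatorname{ex}_c(X).$$

### 6.1 Extracting a small improvement

**Lemma 6.1.** *Let $A,C$ be bases with $\operatorname{ex}(A)-\operatorname{ex}(C)\ge h$ and $|A\setminus C|\le\lambda h$. Let $0<\eta\le1/10$ and $1/\eta\le m\le2h/3$. With $O(\lambda^2h/\eta)$ queries we can find a basis $D$ such that*
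$$\operatorname{ex}(A)-\operatorname{ex}(D)\ge m,\qquad |A\setminus D|\le(1+4\eta)\lambda m .$$

*Proof.* **First pass.** Place $(\operatorname{ex}_c(A)-\operatorname{ex}_c(C))^+$ tokens on each class $c$, and put $A_0=A$. In round $t$:

- Each live token removes a distinct element of $A_{t-1}\setminus C$ from its class.
- We complete the remaining set to a basis $A_t$ using elements of $C$.
- We match the live tokens to the added elements and move each token to the class of its element.

The first $(|C\cap c|-|A\cap c|)^+$ tokens to arrive at $c$ *stop*. Among these, the first $(q_c-|A\cap c|)^+$ are *good*. Counting starts and arrivals at each class shows that a live token always finds an element to remove.

End the pass when at most $\eta h$ tokens are live. This takes at most $\lambda/\eta$ rounds. At class $c$, at most $(\operatorname{ex}_c(C)-\operatorname{ex}_c(A))^+$ stopped tokens are not good. Hence at least $(1-\eta)h$ tokens are good.

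Let $A'$ be the final basis. For a removed or added element $x$, let $\tau(x)$ be its round, and extend $\tau$ to sets by summing. The stopping rounds of all tokens sum to at most $\lambda h$.

Put $m'=\lceil m/(1-\eta)\rceil\le(1-\eta)h$. Let $Y_0$ consist of the last elements added by the $m'$ earliest good tokens. Then
$$\tau(Y_0)\le\frac{\lambda m'}{1-\eta}\le(1+4\eta)\lambda m .$$

**Second pass.** For $Y\subseteq A'\setminus A$, extend $(A\cap A')\cup Y$ greedily by the elements of $A\setminus A'$, in order of decreasing $\tau$. Call the resulting basis $D(Y)$, and put $G(Y)=A\setminus D(Y)$. Then $|G(Y)|=|Y|$, and $G(Y)$ grows with $Y$.

The basis $A_t$ contains $A\cap A'$, all removed elements with $\tau>t$, and all elements of $Y$ with $\tau\le t$. So $G(Y)$ has at most as many elements with $\tau>t$ as $Y$ does. Summing over $t\ge0$ gives $\tau(G(Y))\le\tau(Y)$.

If $x$ was removed in a round $t\ge2$, its *predecessor* is the element added by the same token in round $t-1$. Predecessors are distinct, lie in the same class as $x$, and are not in $Y_0$. Let $Y_{j+1}$ consist of $Y_0$ and the predecessors of the elements of $G(Y_j)$. By induction $Y_j\subseteq Y_{j+1}$. Therefore
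$$\tau(Y_j)\le\tau(Y_{j+1})=\tau(Y_0)+\tau(G(Y_j))-|Y_j|\le\tau(Y_0)+\tau(Y_j)-|Y_j| ,$$
so $|Y_j|\le\tau(Y_0)$. Within $O(\lambda/\eta)$ iterations we thus reach $|Y_{j+1}|-|Y_j|\le\eta m'$. Return $D=D(Y_j)$.

**Correctness.** The size bound follows from $|A\setminus D|=|Y_j|$. The number of elements of $G(Y_j)$ removed in round 1 is
$$|Y_j|-(|Y_{j+1}|-m')\ge m .$$
Each of them removes one unit of excess. Each element of $Y_j\setminus Y_0$ is offset by a distinct later element of $G(Y_j)$ in its class. The elements of $Y_0$ fit under their quotas. So the excess drops by at least $m$.

**Cost analysis.** Each round of either pass is one greedy call on at most $2\lambda h$ elements. ∎

### 6.2 Rounding a half-integral solution

**Lemma 6.2.** *Suppose the ground set of $\mathcal N$ is the disjoint union of two given bases of size $\ell=O(n)$. Suppose every class has even size and quota $|c|/2$. For any $\delta>0$ we can find a basis of excess at most $\delta$ with $\tilde O(\ell^2/\delta)$ queries.*

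*Proof.* We maintain a basis $S$ of $\mathcal N$. We also work in $\mathcal N\oplus\mathcal N$, where a class contains both copies of its elements and has twice the quota. Let $2S$ denote two copies of $S$, so that $\operatorname{ex}(2S)=2\operatorname{ex}(S)$. The two given bases form a basis $C_0$ with $\operatorname{ex}(C_0)=0$ and $|2S\setminus C_0|=\ell$.

Let $J=\lceil\log_22\ell\rceil$, and let $\eta$ be a power of two in $(1/(40J),1/(20J)]$. While $\operatorname{ex}(S)>\delta$, choose $k$ with $2^k\le2\operatorname{ex}(S)<2^{k+1}$. Put
$$\lambda=\ell/2^k,\qquad\lambda_j=(1+8\eta)^{k-j}\lambda\le2\lambda\quad(0\le j\le k),$$
and call Improve$(k,C_0)$.

The procedure Improve$(j,C)$ requires
$$\operatorname{ex}(2S)-\operatorname{ex}(C)\ge2^j,\qquad|2S\setminus C|\le\lambda_j2^j.\tag{2}$$
It makes $\max\{1,\eta2^j\}$ augmentations. Each lowers $\operatorname{ex}(S)$ by exactly one and exchanges at most $2\lambda$ elements.

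**Case $\eta2^j\le1$.** Test all exchanges $S-x+y$ among the elements on which a half of $C$ differs from $S$. For each valid exchange, draw an arc from the class of $x$ to the class of $y$.

Fact 2.1(1), applied to both halves, gives a multiset of at most $2\lambda2^j$ arcs with net outflow $|2S\cap c|-|C\cap c|$ at each class $c$. Moving tokens along these arcs as in the first pass above gives at least $2^j$ arc-disjoint walks from classes above quota to classes below quota. So a shortest such path has at most $2\lambda$ arcs. It has no shortcuts, so its exchanges can be made together by Fact 2.1(2). This case costs $O(\lambda^22^j/\eta)$ queries.

**Case $\eta2^j>1$.** Do the following twice: apply Lemma 6.1 to the current $2S$ and $C$, with $h=(1-\eta)2^j$ and $m=2^{j-1}$, and call Improve$(j-1,D)$ on its output.

The first recursive call makes $\eta2^{j-1}$ augmentations. So in both applications of Lemma 6.1, the excess difference is at least $h$ and $|2S\setminus C|\le(1+2\eta)\lambda_j2^j$. Since
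$$\frac{(1+2\eta)(1+4\eta)}{1-\eta}\le1+8\eta ,$$
both recursive calls satisfy (2).

**Cost analysis.** Each recursion level costs $O(\lambda^22^k/\eta)=O(\ell^2/(\eta\delta))$ queries, and there are at most $J+1$ levels. Each outer call removes at least an $\eta$ fraction of the excess, so there are $O(J/\eta)$ outer calls. ∎

### 6.3 Making paired bases nearly equal

Given a list of pairs of bases, a *slot* is an element together with a pair in which exactly one basis contains it.

**Lemma 6.3.** *Let a matroid on $O(n)$ elements be given by an independence oracle, with its elements divided into $p$ types. Suppose we have pairs of bases with $s$ slots in total. With $O(s\log n)$ queries we can replace each pair by two bases lying between its intersection and its union, so that the total number of occurrences of each type is unchanged and at most $2p$ slots remain.*

*Proof.* Let $e$ be a slot, and let $B$ be the basis of its pair that avoids it. A slot $f$ of the same pair is a *partner* of $e$ if $B-f+e$ is a basis. To *apply* $(e,f)$ is to make this exchange.

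We gradually *freeze* slots. We keep a stack $(e_1,f_1),\dots,(e_m,f_m)$ of unapplied exchanges on unfrozen slots, with these invariants:

- The slots $f_i$ and $e_{i+1}$ are distinct and have the same type.
- The types of $e_1,\dots,e_m,f_m$ are distinct.
- $f_i$ is a partner of $e_i$, but not of $e_j$ for $j>i$.

While an unfrozen slot exists, choose an unfrozen $e\ne f_m$ of the same type as $f_m$. If the stack is empty, choose any unfrozen $e$. Then use the first case that applies.

1. There is no such $e$. Freeze $f_m$, call it a *seed*, and pop the stack.
2. All partners of $e$ are frozen. Freeze $e$.
3. Some $f_i$ is a partner of $e$. Take the least such $i$. Apply $(e,f_i)$ and the stack entries after $i$, and pop entries $i,\dots,m$.
4. Otherwise push $(e,f)$ for an unfrozen partner $f$. If $f$ has the type of some $e_i$ now on the stack, apply and pop all entries from $i$ on.

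**Correctness.** The exchanges applied in Cases 3 and 4, in the order listed, satisfy Fact 2.1(2) in each basis. They preserve the number of occurrences of each type.

No applied $e$ has a partner $f_j$ that remains on the stack. So, for the basis $B$ containing $f_j$, the span of $B-f_j$ does not change. This preserves the invariants.

There is at most one seed of each type. The intersection of a pair only grows. By induction, each frozen slot is spanned by the intersection together with the seeds of its pair. So each basis has at most as many frozen slots as its pair has seeds. At the end all slots are frozen, and at most $2p$ remain.

**Cost analysis.** Applying $a$ exchanges removes $2a$ slots. The only exception is $f=e_i$ in Case 4, where $a\ge2$ and $2a-2$ slots are removed. At most one unapplied entry is popped per application or seed. So there are $O(s)$ iterations, each costing $O(\log n)$ queries by Claim 2.2. ∎

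### 6.4 Proof of Lemma 4.2

To *trim* two sequences of sets, delete the earliest occurrences of each element from the sequence in which it occurs more often, until its two multiplicities agree. This increases the variation by $O(n)$. Trimming the input gives sequences of independent sets of average size at least $\rho-\Delta/2$.

We now reduce trimmed sequences of length $2K$ to trimmed sequences of length $K$.

1. If the total size of each sequence is odd, delete one occurrence of the same element from both.
2. Add $\rho$ free dummy elements to each matroid and truncate to rank $\rho$. Pad every set to a basis, using the first dummies.
3. Pair consecutive bases and apply Lemma 6.3 in each matroid. Each element of $V$ is its own type, and the dummies form one more type.
4. For each pair, contract its intersection and restrict to its slots. Let $\mathcal N_i$ be the direct sum of these minors for matroid $i$, and put $\mathcal N=\mathcal N_1\oplus\mathcal N_2^*$. The slots of each $e\in V$, from both matroids, form a class. The dummy slots of each matroid form a separate class.
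5. Apply Lemma 6.2 to $\mathcal N$ with $\delta=K\Delta/\log_2N$. The resulting basis $S$ selects one basis between the two bases of each pair; for $\mathcal N_2$ we use the slots outside $S$. Remove the dummies and trim.

**Correctness.** The ground set of $\mathcal N$ splits into two known bases. The class of $e\in V$ has even size because the two multiplicities of $e$ agree. The dummy classes have even size by Step 1.

Before the final trimming, the new multiplicity of $e$ in the first sequence minus that in the second is $|S\cap c|-|c|/2$, where $c$ is its class. For the first dummy class, the same expression is the new number of dummies minus half the old number. So after trimming, the total size of each sequence is at least half its value after Step 1, minus $\operatorname{ex}(S)$.

The average size thus drops by at most $\Delta/\log_2N+1/(2K)$. At length one we have a common independent set of size at least $\rho-\Delta/2-\Delta-1\ge\rho-3\Delta$.

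**Cost analysis.** Before trimming, each element's new membership sequence is a subsequence of its old one. So the variation stays at most $\Gamma+O(n\log N)$. Padding at most doubles it, and Step 3 costs $\tilde O(\Gamma+n)$ queries.

After Step 3 there are $O(n)$ slots. There are also $O(Kd)$ slots, because the sets have size at most $\rho$ and on average omit at most $n-\rho+3\Delta$ elements of $V$. Hence $\ell^2=O(nKd)$, and Step 5 costs $\tilde O(nd/\Delta)$ queries. There are $\log_2N$ halvings. ∎

## 7 Algorithm for sparsification

This section proves Lemma 4.3. Throughout, independence, rank and span refer to the duals $\mathcal M_1^*,\mathcal M_2^*$, which have rank at most $d$. By Edmonds' matroid intersection theorem [Sch03, Chapter 41],
$$\nu(U)=\min_{X\subseteq U}\big(\operatorname{rk}_1X+\operatorname{rk}_2(U\setminus X)\big).$$

Put $T=\lceil20L\log_2n\rceil$ and $\pi=\min\{1,dT^2/n\}$. The following procedure tries to find a set $U$ with $\nu(U)>z$.

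**Algorithm 3: Test$(z)$.** Sample $R\subseteq V$ by including each element independently with probability $\pi$, and put $U=R$. Give each element weight $1$ and a *guess* $p_e=0$. Let $\mathcal K=[0,1]^V$. Perform $T$ rounds:

1. Add to $U$ a sample of $\lceil CdL\log n\rceil$ elements, drawn independently in proportion to their weights. Here $C$ is a large constant.
2. If $\mathcal K$ is empty, return $U$. Otherwise let $w$ be its point of least Euclidean norm. Find independent sets $I_1,I_2\subseteq U$ of the respective duals that maximize $w(I_1)+|I_2|-w(I_2)$. If the maximum exceeds $z+\Delta/2$, intersect $\mathcal K$ with
$$\{x:\ x(I_1)+|I_2|-x(I_2)\le z\}$$
and repeat this step.
3. Choose $\theta\in(0,1)$ uniformly, and put
$$F_1=\operatorname{span}_1\{e\in U:w_e>\theta\},\qquad F_2=\operatorname{span}_2\{e\in U:w_e\le\theta\}.$$
An element $e\in V$ is *missed* if $p_e>\theta$ and $e\notin F_1$, or if $p_e\le\theta$ and $e\notin F_2$.
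4. List the missed elements and set their guesses to $\theta$. Double the weight of each element outside $F_1\cup F_2$. All such elements are missed.

If all $T$ rounds are completed, the test fails.

### 7.1 Correctness

If $\nu(U)\le z$, the indicator vector of a minimizing set $X$ satisfies every inequality added so far. So a returned set has $\nu(U)>z$.

**Lemma 7.1.** *If $z\le\nu(V)-\Delta$, the test succeeds with probability at least $1/3$.*

*Proof.* There are at most $(n+1)^{2d}$ pairs of flats. By a union bound, with high probability every pair covering the sample of Step 1 leaves at most a $1/(8L)$ fraction of the weight uncovered, in every round. The total weight then stays at most $n(1+1/(8L))^T$.

Fix a common independent set $J$ of size $\nu(V)\le d$, and let $Y$ count all doublings on $J$. Some element has weight at least $2^{Y/d}$. So with high probability
$$Y\le d\log_2n+T\Delta/5\le T\Delta/4 ,$$
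and hence $\mathbb EY\le0.3\,T\Delta$.

By the greedy algorithm, the final maximum in Step 2 equals $\mathbb E_\theta[\operatorname{rk}_1F_1+\operatorname{rk}_2F_2]$. So a round that reaches Step 3 doubles at least $\nu(V)-z-\Delta/2\ge\Delta/2$ elements of $J$ in expectation. Thus $\mathbb EY\ge(T\Delta/2)\Pr[\text{failure}]$, and the failure probability is at most $0.6$. ∎

Now binary search over the integers $z\in[-1,d]$, repeating each test $O(\log n)$ times. With high probability we obtain $U$ with $\nu(U)\ge\nu(V)-\Delta$. In each test, the final set has expected size $O(\pi n)=\tilde O(dL^2)$.

### 7.2 Cost analysis

Let $m$ be the final size of $U$ in a test. All points $w$ are supported on $U$. If $w$ is the minimum-norm point at some time and $w'$ is a later one, then $w'$ lies in the earlier polytope. Therefore
$$\|w'-w\|_2^2\le\|w'\|_2^2-\|w\|_2^2 .\tag{3}$$

Each added inequality is violated by more than $\Delta/2$, and its normal has squared norm at most $2d$. By (3), it either empties $\mathcal K$ or increases $\|w\|_2^2$ by at least $\Delta^2/(8d)$. So $O(1+md/\Delta^2)$ inequalities are added. By Claim 2.3(1), Step 2 costs $\tilde O(dT+mL^2)$ queries in total, which is $\tilde O(dL^4)$ in expectation.

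By Claim 2.3(2), Step 4 costs $\tilde O(dT)$ queries plus $O(\log n)$ per miss. It remains to count the misses.

**Lemma 7.2.** *The expected number of misses is $O(nT^{2/3}+n\log n)$.*

*Proof.* **Misses in $R$.** Let $w^t$ be the point used in Step 3 of round $t$. Divide the rounds into windows of length $\tau=\lceil T^{1/3}\rceil$. Let $c^t$ be the point used in the first round of the window containing $t$. By (3),
$$\sum_t\|w^t-c^t\|_2^2\le\tau m,\qquad\sum_t\|c^{t+1}-c^t\|_2^2\le m .$$
The second sum has at most $T/\tau$ nonzero terms. Cauchy–Schwarz gives
$$\sum_t\|w^t-c^t\|_1\le m\sqrt{T\tau},\qquad\sum_t\|c^{t+1}-c^t\|_1\le m\sqrt{T/\tau}.\tag{4}$$

Suppose $e\in R$ is missed in round $t$. Since $e\in U$, the threshold $\theta$ lies between $p_e$ and $w_e^t$. Call the miss *short* if
$$|\theta-p_e|\le1/\tau+2|w_e^t-c_e^t| .$$
Given the past, a short miss has probability at most $2/\tau+4|w_e^t-c_e^t|$. By (4), the expected number of short misses is $O(T^{2/3}\,\mathbb Em)$.

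Any other miss satisfies
$$|\theta-c_e^t|\le|p_e-c_e^t|+2|w_e^t-c_e^t|-|\theta-p_e|\le|p_e-c_e^t|-1/\tau .$$
So it decreases $\sum_{e\in R}|p_e-c_e^t|$ by at least $1/\tau$. No miss increases $|p_e-w_e^t|$, but a short miss can increase $|p_e-c^t_e|$, and we account for this next.

Such an increase occurs only when $\theta$ ends between $c^t_e$ and $w^t_e$. Within a window $W$, let $D_e=\max_{t\in W}|w^t_e-c^t_e|$, and use the potential $\max\{|p_e-c_e^t|,D_e\}$, which no miss increases. Call a miss *central* if $|\theta-c^t_e|\le D_e$. Every miss that is neither short nor central decreases this potential by at least $1/\tau$.

To bound the $D_e$, write $w^t-c^t$ as a sum of $O(\log T)$ increments over dyadic intervals, at most one of each length. Applying (3) to each length gives
$$\sum_W\|D\|_2^2=O(m\log^2T),\qquad\text{and so}\qquad\sum_W\|D\|_1=O\big(m\sqrt{T/\tau}\,\log T\big).$$
In the definitions of the potential and of central misses, take $D_e$ to be the running maximum up to the current round, which is known before $\theta$ is drawn. A central miss then has probability at most $2D_e$, so there are $O(T^{2/3}\log T\cdot\mathbb Em)$ central misses in expectation.

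The total potential starts at most $m$. It increases only when a running maximum grows or when $c^t$ changes, by $O(m\sqrt{T/\tau}\log T)$ in total. So there are $O(mT^{2/3}\log T)$ remaining misses. Altogether, $R$ has $O(\pi nT^{2/3}\log T)$ misses in expectation.

**Misses in $V$.** If $\pi=1$ we are done. Otherwise, note that the number $\mu_e\in[0,T]$ of misses of $e$ is determined by the sequence of flats and the relative order of the thresholds. There are $\exp(O(dT\log n))$ possibilities for these data. For each fixed possibility, a Chernoff bound gives
$$\Pr_R\Big[\sum_{e\in R}\mu_e<\frac\pi2\sum_{e\in V}\mu_e\Big]\le\exp\Big(-\frac{\pi}{8T}\sum_{e\in V}\mu_e\Big).$$
By a union bound, with high probability all possibilities satisfy
$$\pi\sum_{e\in V}\mu_e\le2\sum_{e\in R}\mu_e+O(dT^2\log n).$$
Divide by $\pi=dT^2/n$ and take expectations. This gives $O(nT^{2/3}\log T+n\log n)$, which is the stated bound up to a factor $\log T$. We use it only in this weaker form. ∎

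Step 4 thus costs $\tilde O(dT+nL^{2/3})$ expected queries. This proves Lemma 4.3. ∎

## 8 Open Problems

When $r$ and $\bar r$ are both linear in $n$, our bound is $\tilde O(n^{3/2})$. This is the bound conjectured to be tight in [BvdBMN21], and that conjecture remains open in this range.

Theorem 1.1(b) relies on listing the elements outside a flat at a cost close to their number. We do not know how to do this when the rank, rather than the corank, is small. Is there an algorithm with $\tilde O(nr^{1/2-\varepsilon}+\operatorname{poly}(r))$ independence queries?

Our rounding is deterministic, but Algorithm 2 is not. Can a deterministic algorithm match Theorem 1.1(a)?
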